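# A sharp noise threshold for a network cloud storage game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cloud storage game of Fagnani and Franci, units back up their data in neighbors of bounded capacity by following a noisy best response. The law of the allocation converges to a Gibbs distribution, which concentrates on optimal allocations as the inverse noise $\gamma$ grows. We determine how far $\gamma$ can be raised before the worst-case mixing time stops being polynomial. We consider networks with bounded degrees and capacities and at most $a\ge2$ data atoms per unit, where every set of units has access to $\sigma>1$ times the space it needs. All parameters stay fixed while the network grows. Let $k_a$ be the aggregation parameter and put

$$J^*(a)=\frac12\log\Big(1+\frac{a+1}{\lfloor a^2/4\rfloor}\Big)\sim\frac2a .$$

If $\gamma k_a>J^*(a)$, then, however large $\sigma$ is, there are such networks on which the mixing time is exponential. Moreover, unless NP = RP, no polynomial-time algorithm approximately samples the Gibbs distribution on all such networks. If $\gamma k_a\le J^*(a)$, the noisy best response mixes in polynomial time from every complete allocation.

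**AMS subject classification.** 91A22, 91A43, 60J27, 68Q17

## 1 Introduction

A common way to control a large network is to give its units utilities that form a potential game and to let them play a noisy best response. With little noise, the long-run distribution concentrates on the maxima of the potential. The price is a longer transient, so a designer needs to know how little noise the system can afford.

We study this question for the peer-to-peer storage model introduced in [6] and analyzed by Fagnani and Franci in [4]. Each unit stores its data atoms in its neighbors. It prefers neighbors that are reliable, that are not congested, and that already hold some of its data. The last preference, called aggregation, has strength $k_a$. Capacities are hard constraints. It is proven in [4] that, under a strict Hall condition, the algorithm converges to an explicit Gibbs distribution $\mu_\gamma$ for every inverse noise $\gamma$. Optimal allocations are then obtained by letting $\gamma\to\infty$. Bounding the convergence time is the first open problem listed there. The sequel [5] extends the convergence result to more general potentials.

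We show that the convergence result of [4] can be strengthened to polynomial mixing exactly when $\gamma k_a\le J^*(a)$. Our networks have bounded degrees and capacities, at most $a$ atoms per unit, and satisfy Hall's condition with a fixed factor $\sigma>1$ to spare. Utility parameters and clock rates stay bounded as the number $n$ of units grows.

1. If $\gamma k_a>J^*(a)$, mixing can take time $e^{\Omega(n)}$, and sampling $\mu_\gamma$ is NP-hard. This holds for every integer $\sigma\ge2$, with degrees at most $\sigma a+2$, equally reliable resources and any congestion parameter. Thus neither spare capacity nor a different algorithm removes the obstruction.
2. If $\gamma k_a\le J^*(a)$, the unmodified algorithm, started from any complete allocation, mixes in time $n^{O(1)}$.

The threshold has a simple meaning. It is the point where an isolated unit, with two identical neighbors and no congestion cost, stops finding an even split of its data most likely. Below the threshold, no network in our class can turn aggregation into a bottleneck. Above it, the hard constraints can amplify an arbitrarily slight preference for uneven splits into a Boolean variable.

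The best known transition of this kind is that of the hard-core model [17, 18], whose location depends on the degree. Ours does not move when the degree bound is increased. For related games, Kleer [11] samples Gibbs distributions of certain congestion games with nondecreasing costs, and Etesami [3] studies Glauber dynamics for a data placement game. Neither model has the aggregation term.

The work closest to our positive result is the recent approximate counting of common bases of matroids [2, 13] and of contingency tables [14]. We borrow a variance inequality from this line of work (Lemma 6). Its use here is not immediate: the edge weights of $\mu_\gamma$ are log-concave only for $\gamma k_a\le\log\frac a{a-1}$, which is about half of $J^*(a)$ for large $a$. The new observation is that the polynomial of a unit remains dually Lorentzian, in the sense of [15], all the way up to $J^*(a)$, whatever the number of its neighbors.

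The rest of this section recalls the model. Section 2 describes the game and the algorithm and derives the threshold in a small example. Section 3 contains the two main results: the lower bound, Theorem 4, and the matching upper bound, Theorem 10. Section 4 discusses their scope.

### 1.1 The model

A network consists of a directed graph $\mathcal G=(\mathcal X,\mathcal E)$ on $n\ge2$ units and of nonnegative integers $\alpha_x,\beta_x$. Unit $x$ must store $\alpha_x$ atoms in its out-neighborhood $N_x$ and can host $\beta_x$ atoms. We call it a *user* if $\alpha_x>0$ and a *resource* if $\beta_x>0$; it may be both. Edges that do not go from a user to a resource play no role and are deleted.

An *allocation state* is a nonnegative integer matrix $W$, supported on $\mathcal E$, such that

$$\sum_yW_{xy}=\alpha_x\quad\forall x,\qquad W_y:=\sum_xW_{xy}\le\beta_y\quad\forall y .$$

The set of allocation states is $\mathcal W$. A resource is *full* if $W_y\ge\beta_y$. A *move* is a pair of allocation states $(W,\,W-e_{xy}+e_{xy'})$ with $y\ne y'$.

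Put $N(D)=\bigcup_{x\in D}N_x$. For $\sigma>1$, let $\mathcal C(a,b,\Delta,\sigma)$ be the class of networks with $\alpha_x\le a$, $\beta_x\le b$, in- and out-degrees at most $\Delta$, and

$$\sigma\sum_{x\in D}\alpha_x\le\sum_{y\in N(D)}\beta_y\qquad\forall D\subseteq\mathcal X. \tag{1}$$

By Hall's theorem, $\mathcal W$ is nonempty on these networks.

## 2 The game theoretic set-up and the algorithm

The utility of user $x$ for resource $y$ is

$$f_{xy}(W)=\lambda_y-k_cW_y/\beta_y+k_aW_{xy},$$

where $\lambda_y$ is the reliability of $y$ and $k_c,k_a\ge0$. The game has potential

$$\Psi(W)=\sum_y\sum_{k=0}^{W_y}(\lambda_y-k_ck/\beta_y)+k_a\sum_{x,y}\sum_{k=0}^{W_{xy}}k,$$

where $y$ ranges over the resources. The Gibbs distribution of [4] is $\mu_\gamma(W)\propto e^{\gamma\Psi(W)}/\prod_{x,y}W_{xy}!$. Write $J=\gamma k_a$. Since the total number of atoms is fixed,

$$\mu_\gamma(W)\propto\prod_{(x,y)\in\mathcal E}w(W_{xy})\prod_yc_y(W_y), \tag{2}$$

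where

$$w(k)=\frac{e^{Jk(k-1)/2}}{k!},\qquad c_y(k)=\exp\Big(\gamma\lambda_yk-\gamma k_c\frac{k(k+1)}{2\beta_y}\Big).$$

The sequences $c_y$ are log-concave. For $a\ge2$, the threshold can be written as

$$e^{2J^*(a)}=\min_{1\le k\le a-1}\Big(1+\frac1k\Big)\Big(1+\frac1{a-k}\Big)=\begin{cases}(a+2)^2/a^2&a\text{ even},\\ (a+3)/(a-1)&a\text{ odd}.\end{cases} \tag{3}$$

The first expression shows that $J^*$ is decreasing in $a$.

### 2.1 An example

Take one user with $a\ge2$ atoms and two equally reliable resources of capacity $a$, and let $k_c=0$. The probability of the split $(k,a-k)$ is proportional to

$$F(k)=w(k)w(a-k).$$

Let $F^*$ be the maximum of $F$ on $\{0,\dots,a\}$. Above the threshold, $F$ has two separated peaks.

**Lemma 1.** *If $J>J^*(a)$, there is an integer $k_+\le a$ such that*

$$g:=2k_+-a\ge2,\qquad F(k_+)=F(a-k_+)=F^*,\qquad \rho:=\max_{a-k_+<k<k_+}\frac{F(k)}{F^*}<1 .$$

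*Proof.* We have $F(k+1)/F(k)=e^{J(2k+1-a)}(a-k)/(k+1)$. At $k=\lceil a/2\rceil$, this ratio is $e^Ja/(a+2)$ for even $a$ and $e^{2J}(a-1)/(a+3)$ for odd $a$. By (3) it exceeds $1$, so $\lceil a/2\rceil$ is not a maximizer. Let $k_+$ be the least maximizer that is at least $a/2$, and use the symmetry $F(k)=F(a-k)$. ∎

### 2.2 The algorithm

Each unit has a state $\xi_x\in\{0,1\}$. Independently of the others, it switches on at rate $\nu_x^{on}$ and off at rate $\nu_x^{off}$. A user $x$ that is on activates at rate $\nu_x^{act}$ and picks one of its atoms uniformly. If the resource $y$ holding that atom is on, the user removes the atom. It then places it in a neighbor $y'$ that is on and has room, possibly $y$ itself, chosen with probability proportional to $\exp(\gamma f_{xy'}(W-e_{xy}+e_{xy'}))$.

This defines a Markov process $(\xi(t),W(t))$ on $\{0,1\}^{\mathcal X}\times\mathcal W$. It is reversible with respect to $\pi\otimes\mu_\gamma$, where $\pi$ is the product law of the stationary on/off states [4]. Under (1) it is irreducible; see [4] or Lemma 8 below. Its mixing time $t_{\rm mix}$ is the least time at which, from every initial state, its law is within total variation distance $1/4$ of $\pi\otimes\mu_\gamma$.

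Throughout, $a,b,\Delta,\sigma,\gamma,k_a,k_c$ are fixed. Reliabilities lie in a fixed bounded interval, and all rates lie in a fixed compact subset of $(0,\infty)$. Implicit constants may depend on these data. The proofs also cover units that are always on: simply drop $\xi$.

## 3 Analysis of the algorithm

We first construct the hard networks above the threshold. We then show that there are none at or below it.

### 3.1 Above the threshold

In this subsection $a\ge2$ and $\sigma\ge2$ are integers, $J>J^*(a)$, and all reliabilities are equal. Their common value cancels from (2), so we take it to be $0$.

The construction has a core with no spare room at all. To satisfy (1), we attach to it resources that the core almost never finds free. Define trees $\mathcal T_h$ recursively, with all users having one atom and all resources having capacity one.

- $\mathcal T_0$ is a single resource, its root.
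- $\mathcal T_{h+1}$ has a root resource and $2\sigma$ new users. Each of them is linked to this root and to the roots of $\sigma$ private copies of $\mathcal T_h$.

All allocation states of $\mathcal T_h$ have the same weight in (2), since they occupy the same number of resources.

**Lemma 2.** *The fraction $t_h$ of allocation states of $\mathcal T_h$ that leave the root empty satisfies $0<t_h\le2^{-h}$.*

*Proof.* Clearly $t_0=1$. Let $\mathcal T_h$ have $M$ allocation states. A new user of $\mathcal T_{h+1}$, together with its private copies, has $M^\sigma$ configurations in which it uses the new root and $\sigma t_hM^\sigma$ in which it does not. At most one user can use the root. Hence

$$t_{h+1}=\frac{(\sigma t_h)^{2\sigma}}{(\sigma t_h)^{2\sigma}+2\sigma(\sigma t_h)^{2\sigma-1}}=\frac{t_h}{t_h+2}.\qquad∎$$

By a *formula* we mean a family of constraints on Boolean variables. Each constraint is a set of two or three variables and is satisfied when exactly one of them is true. Every variable belongs to some constraint. An *occurrence* is a pair $(v,C)$ with $v\in C$, and the *size* $s$ of the formula is the number of occurrences.

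**Proposition 3.** *Fix $d\in\mathbb N$ and $\theta>0$. Given a formula of size $s$ in which each variable occurs at most $d$ times, one can construct in polynomial time a network in $\mathcal C(a,a,\sigma a+2,\sigma)$ with $n=\Theta(s)$, and a polynomial-time map $\chi$ from $\mathcal W$ to truth assignments, with the following properties.*

*(a) A move changes $\chi(W)$ in at most one variable.*

*(b) For every satisfying assignment $u$,*

$$\mu_\gamma\big(\chi(W)\text{ violates at least }\theta s\text{ constraints}\big)\le e^{-s}\,\mu_\gamma\big(\chi(W)=u\big).$$

*Proof.* Take $k_+,g,\rho$ from Lemma 1. The constants $L$ and $h$ will be chosen below.

**The network.** For each occurrence we create a *switch*. It has resources $y_0,\dots,y_L$ and *chain users* $x_1,\dots,x_L$. User $x_i$ has $a$ atoms and is linked to $y_{i-1}$ and $y_i$. The left end $y_0$ and the right end $y_L$ have capacity $k_+$. The other resources have capacity $a$.

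For each constraint $C$ we create a resource $C^+$ of capacity $1$ and a resource $C^-$ of capacity $|C|-1$.

These pieces are joined by *ports*, which are one-atom users linked to two resources. Order the occurrences of each variable cyclically. For the switch of $(v,C)$ we create:

- one port between its right end and $C^+$;
- one port between its left end and $C^-$;
- $g-1\ge1$ ports between its right end and the left end of the next switch of $v$.

Each end of a switch is thus adjacent to $g$ ports. The units built so far form the *core*. Its total demand is $s(La+g+1)$. Its total capacity is $s((L-1)a+2k_++1)$, which is the same number.

Finally, link every core user $x$ to the roots of $\sigma\alpha_x$ private copies of $\mathcal T_h$. Every user, in the core or in a tree, now has $\sigma\alpha_x$ roots of private copies among its neighbors. These sets of roots are disjoint, so (1) holds. Out-degrees are at most $\sigma a+2$, in-degrees are at most $\max\{g+1,2\sigma+1\}$, and capacities are at most $a$.

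Let $\chi(W)$ declare $v$ true when, for its first occurrence $(v,C)$, the port between the switch and $C^+$ has its atom in $C^+$. Property (a) is immediate.

**The weights.** Call an atom of a core user *escaped* if it is stored in a tree. Let $E_x$ be the number of escaped atoms of $x$, and let $E=\sum_xE_x$. Since demand equals capacity in the core, the core has exactly $E$ free places. We call escaped atoms and free places of the core *flaws*. There are $2E$ of them.

Let $l_x$ and $k_x$ be the numbers of atoms that a chain user $x$ stores in its left and right resource. Summing (2) over the trees shows that the probability of a configuration of the core is proportional to

$$\Omega=\prod_{x\text{ chain}}\frac{w(l_x)w(k_x)}{F^*}\ \prod_{y\text{ core}}\frac{c_y(W_y)}{c_y(\beta_y)}\ \prod_{x\text{ core}}\binom{\sigma\alpha_x}{E_x}\big(t_he^{-\gamma k_c}\big)^{E_x}.$$

The middle product is at most $e^{\gamma k_cE}$, because $c_y(k-1)/c_y(k)\le e^{\gamma k_c}$. Put $A=\max_{l+k\le a}w(l)w(k)/F^*\ge1$ and $\eta=(A\sigma a2^{-h})^{1/2}$. By Lemma 2,

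$$\Omega\le\eta^{\#\text{flaws}}\prod_{x\text{ chain},\ E_x=0}\frac{F(k_x)}{F^*}. \tag{4}$$

**The switches.** A *pattern* specifies, for every port, whether its atom is in its first resource, in its second resource, or escaped. There are at most $3^{(g+1)s}$ patterns, a number that does not depend on $L$ or $h$.

Fix a pattern and a switch. Let $j_0$ and $j_L$ be the numbers of port atoms in its left and right end. Call the switch *true* if $(j_0,j_L)=(g,0)$, *false* if $(j_0,j_L)=(0,g)$, and *broken* otherwise.

Suppose the switch is flawless, meaning that its chain users have no escaped atom and its resources are all full. Then all its chain users have the same value $k_x=k$, and

$$k+j_L=k_+,\qquad a-k+j_0=k_+ .$$

These equations determine $k$, force $j_0+j_L=g$, and give $a-k_+\le k\le k_+$. Both inequalities are strict if the switch is broken. So there is at most one flawless configuration. Its factor in (4) is at most $1$, and at most $\rho^L$ if the switch is broken.

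Let $\delta\in(0,1)$ satisfy $2\cdot3^{g+1}\delta^{\theta/d}\le e^{-1}$. Choose $L$ with $\rho^L\le\delta/2$, and then $h$ with $(a+1)^{2L}\eta\le\delta/2$. A switch has at most $(a+1)^{2L}$ configurations, so those with a flaw contribute at most $\delta/2$ in total. The sum of the factors of a switch is therefore at most $2$, and at most $\delta$ if it is broken.

A *fault* of a pattern is a broken switch, an escaped port atom, or a resource $C^\pm$ that is not full. Faults of the last two kinds each carry a factor at most $\eta\le\delta$ in (4). Given the pattern, the sum of the bound (4) factorizes over the switches. Hence

$$\sum_{\text{configurations with the given pattern}}\Omega\le2^s\delta^{\#\text{faults}}. \tag{5}$$

**Conclusion.** Suppose that no switch of $v$ is broken and none of their ports has escaped. Consecutive switches of $v$ share a port, so they are all true or all false. Their common value is the one assigned to $v$ by $\chi$. For every occurrence $(v,C)$, the corresponding port is in $C^+$ exactly when $v$ is true. If this holds for all variables of $C$ and $C^+$ is full, then $C$ is satisfied.

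Each fault therefore accounts for at most $d$ violated constraints. By (5), the configurations that violate at least $\theta s$ constraints have total weight at most

$$3^{(g+1)s}\,2^s\,\delta^{\theta s/d}\le e^{-s}.$$

On the other hand, let $u$ be a satisfying assignment. Make all switches of its true variables true, with $k=k_+$. Make all other switches false, with $k=a-k_+$. Then each $C^+$ receives one atom and each $C^-$ receives $|C|-1$. This configuration has no flaws, has $\Omega=1$, and is mapped to $u$ by $\chi$. This proves (b). ∎

We can now state the lower bound.

**Theorem 4.** *Let $a\ge2$ and $\sigma\ge2$ be integers, let $k_c\ge0$, and assume $\gamma k_a>J^*(a)$. Consider the networks in $\mathcal C(a,a,\sigma a+2,\sigma)$ with equal reliabilities.*

*(i) There are $c>0$ and arbitrarily large such networks with $t_{\rm mix}\ge e^{cn}$.*

*(ii) Unless NP = RP, no randomized polynomial-time algorithm outputs, on every such network, an allocation state whose law is within total variation distance $1/2$ of $\mu_\gamma$.*

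*Proof.* (i) For some $d$ and $\varepsilon>0$ there are arbitrarily large $d$-regular bipartite graphs in which every set $U$ of at most half of the vertices has at least $\varepsilon|U|$ outgoing edges [8]. Take one with $N$ vertices. Regard its vertices as variables and its edges as constraints, so that $s=dN$. This formula has two complementary satisfying assignments $u$ and $\bar u$. Apply Proposition 3 with $\theta=\varepsilon/(3d)$.

Let $U(W)$ be the set of variables where $\chi(W)$ differs from $u$. The violated constraints are exactly the edges leaving $U(W)$. So every state in

$$\mathcal B=\{W:\ N/3\le|U(W)|\le2N/3\}$$

violates at least $\theta s$ constraints. Let $\mathcal A$ be whichever of $\{|U|<N/3\}$ and $\{|U|>2N/3\}$ has smaller probability. Then $\mu_\gamma(\mathcal A)\le1/2$. Property (b), applied to $u$ or $\bar u$, gives $\mu_\gamma(\mathcal B)\le e^{-s}\mu_\gamma(\mathcal A)$. By (a), the process cannot leave $\mathcal A$ without entering $\mathcal B$.

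In stationarity, the rate of entries into $\mathcal B$ equals the rate of exits, which is $O(n)\mu_\gamma(\mathcal B)$. Start the process from the stationary law conditioned on $\mathcal A$. It leaves $\mathcal A$ by time $t$ with probability at most

$$O(nt)\,\mu_\gamma(\mathcal B)/\mu_\gamma(\mathcal A)=O(nte^{-s}).$$

While this is below $1/8$, the distance from stationarity is at least $3/8$. Since $n=\Theta(s)$, the claim follows.

(ii) We use the following form of the PCP theorem [7]. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses. This holds even when each variable appears in five clauses.

Apply the standard reduction to one-in-three satisfiability, a problem going back to [16]. Introduce a variable for each literal, with the constraints $\{v,\bar v\}$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by

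$$\{\bar\ell_1,z_1,z_2\},\qquad\{\ell_2,z_2,z_3\},\qquad\{\bar\ell_3,z_3,z_4\},$$

with four fresh variables. These can be chosen to satisfy the three constraints exactly when the clause is true. The new formula has linear size $s$ and at most six occurrences per variable. An assignment violating $j$ of its constraints yields one violating at most $5j$ clauses. So, for some $\theta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\theta s$ constraints.

Run a hypothetical sampler on the network of Proposition 3, and accept if $\chi(W)$ violates fewer than $\theta s$ constraints. By (b), satisfiable formulas are accepted with probability at least $1/2-e^{-s}$. Formulas of the second kind are never accepted. Hence NP = RP. ∎

**Remark.** Part (ii) applies to every procedure that can be simulated in polynomial time. Starting from the empty allocation, varying the noise over time, or using a central coordinator does not avoid it.

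### 3.2 At and below the threshold

In this subsection the network belongs to $\mathcal C(a,b,\Delta,\sigma)$ with $\sigma>1$, and $J\le J^*(a)$. Reliabilities need not be equal.

We recall some facts from Brändén and Huh [1]. A homogeneous polynomial of degree $D\ge2$ with nonnegative coefficients is *Lorentzian* if and only if its support is M-convex and the Hessian of each partial derivative of order $D-2$ has at most one positive eigenvalue. In degrees $0$ and $1$, nonnegative coefficients suffice. The only M-convex sets we need are the sets of integer points of a box with a prescribed coordinate sum. The Lorentzian property is preserved by the following operations [1, Sections 2 and 3.1]:

- products, nonnegative linear substitutions, and derivatives in nonnegative directions;
- taking the multi-affine part;
- polarization, which replaces each power $z^k$, $k\le u$, by the $k$-th elementary symmetric polynomial in $u$ new variables divided by $\binom uk$.

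We record free space by adding to $W$ a row $*$ with entries $\beta_y-W_y$. Its sum is $\alpha_*=\sum_y\beta_y-\sum_x\alpha_x$. A *cell* $e$ is an edge $(x,y)$ or a pair $(*,y)$. Put

$$u_{xy}=\alpha_x,\qquad w_{xy}=w,\qquad u_{*y}=\beta_y,\qquad w_{*y}(k)=c_y(\beta_y-k).$$

A *table* $V$ assigns to each cell an integer $0\le V_e\le u_e$. Its weight is $\omega(V)=\prod_ew_e(V_e)$. Allocation states are the tables with row sums $\alpha$ and column sums $\beta$, and on them $\mu_\gamma\propto\omega$.

For each row $x$, including $*$, and each column $y$, define

$$P_x(z)=\sum\prod_{e\text{ in row }x}w_e(V_e)\frac{z_e^{\,u_e-V_e}}{(u_e-V_e)!},\qquad Q_y(z')=\sum\prod_{e\text{ in column }y}\frac{(z'_e)^{V_e}}{V_e!}.$$

The sums run over the fillings of the row with sum $\alpha_x$, and of the column with sum $\beta_y$. The next lemma is the only place where the assumption on $J$ is used.

**Lemma 5.** *All the polynomials $P_x$ and $Q_y$ are Lorentzian.*

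*Proof.* Each has the form $\sum_k\prod_iq_i(k_i)z_i^{k_i}/k_i!$, where $k$ ranges over the integer points of the box $0\le k\le u$ with a given sum $D$, and $q_i>0$ on $\{0,\dots,u_i\}$. So its support is M-convex. Extend $q_i$ by zero.

Consider the Hessian of the derivative $\partial^B$, where $|B|=D-2$. We may assume $B\le u$, and we discard the zero rows and columns, those with $B_i=u_i$. After a positive rescaling of the variables, its quadratic form is

$$\Big(\sum_iv_i\Big)^2+\sum_i(r_i-1)v_i^2,\qquad r_i=\frac{q_i(B_i)\,q_i(B_i+2)}{q_i(B_i+1)^2}. \tag{6}$$

It suffices to find a hyperplane on which (6) is nonpositive. If all $r_i\le1$, take $\sum_iv_i=0$. This settles $Q_y$ and $P_*$, whose sequences $q_i$ are log-concave.

For a user $x$, put $\ell_i=\alpha_x-B_i$. Then $1\le\ell_i\le\alpha_x$, $\sum_i\ell_i=\alpha_x+2$, and

$$r_i=r(\ell_i),\qquad r(j):=e^J(1-1/j).$$

Suppose that $r_1>1$, so that $\ell_1\ge2$. Put $\ell=\sum_{i\ge2}\ell_i$ and $k=\ell_1-1\in\{1,\dots,\alpha_x-1\}$. By (3) and $J\le J^*(a)\le J^*(\alpha_x)$,

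$$r_1\,r(\ell)=e^{2J}\,\frac k{k+1}\cdot\frac{\alpha_x-k}{\alpha_x-k+1}\le1. \tag{7}$$

In particular $r_i\le r(\ell)<1$ for $i\ge2$. For $1\le j\le\ell$ we have

$$\frac1{1-r(j)}=\frac j{e^J-(e^J-1)j},$$

and the denominator is positive and nonincreasing in $j$. Therefore $\sum_{i\ge2}(1-r_i)^{-1}\le(1-r(\ell))^{-1}$. With $\bar v=\sum_{i\ge2}v_i$, the Cauchy–Schwarz inequality gives

$$\sum_{i\ge2}(1-r_i)v_i^2\ge(1-r(\ell))\,\bar v^2.$$

So (6) is at most $r_1v_1^2+2v_1\bar v+r(\ell)\bar v^2$. On the hyperplane $\bar v=-r_1v_1$, this equals $r_1v_1^2(r_1r(\ell)-1)$, which is nonpositive by (7). ∎

The next lemma turns the Lorentzian property into a bound on the variance. Its method, a transport built one pair at a time and controlled by the signature of a Hessian, is to our knowledge due to [13, 14]; see also [2]. We claim no novelty for it, and give a full proof in the form we need.

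Consider a ground set made of $m$ pairs $\{i,\bar i\}$. A *transversal* contains one element of each pair. Let $\mathcal N$ be the family of sets obtained by deleting one element from a transversal. We write $T+v$ for $T\cup\{v\}$.

**Lemma 6.** *Let $P=\sum_{|S|=m}p(S)z^S$ be a multi-affine Lorentzian polynomial on this ground set. For all real functions $\varphi$ on $m$-sets and $\psi$ on $\mathcal N$,*

$$\min_{c\in\mathbb R}\sum_{S\text{ transversal}}p(S)(\varphi(S)-c)^2\le2m\sum_{T\in\mathcal N}\sum_{v\notin T}p(T+v)\big(\varphi(T+v)-\psi(T)\big)^2. \tag{8}$$

*Proof.* Let $Z$ be the total weight of the transversals. We may assume $Z>0$. We may also assume that all $p(S)$ are positive: replace $P$ by the multi-affine part of $P(z+\varepsilon(\sum_vz_v)\mathbf 1)$ and let $\varepsilon\to0$. We argue by induction on $m$, the case $m=0$ being trivial.

**Choice of a pair.** Let $ZA_{ij}$ be the total weight of the sets that contain pair $i$, miss pair $j$, and meet every other pair once.

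Keep two or three pairs. For every other pair, apply $\partial_k+\partial_{\bar k}$ and set its variables to zero. Then identify the two variables within each kept pair and divide by $Z$. The result is Lorentzian.

With two pairs it is $A_{ij}z_i^2+z_iz_j+A_{ji}z_j^2$, so $4A_{ij}A_{ji}\le1$. With three pairs $i,j,l$, its derivative in $z_i$ has Hessian

$$\begin{pmatrix}0&2A_{il}&2A_{ij}\\2A_{il}&2A_{jl}&1\\2A_{ij}&1&2A_{lj}\end{pmatrix}.$$

This matrix has exactly one positive eigenvalue. So its determinant $8(A_{il}A_{ij}-A_{ij}^2A_{jl}-A_{il}^2A_{lj})$ is nonnegative, and $A_{il}\ge A_{ij}A_{jl}$.

These two inequalities show that the relation $A_{ij}>1$ has no cycles. We may therefore number the pairs so that $A_{1j}\le1$ for all $j\ge2$.

Let $Z_+$ and $Z_-$ be the weights of the transversals containing $1$ and $\bar1$. Let $\Gamma$ be the difference of the weighted means of $\varphi$ over these two families. The left side of (8) equals the sum of the corresponding quantities for the two families, plus $Z_+Z_-\Gamma^2/Z$.

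Apply the induction hypothesis to $\partial_1P|_{z_{\bar1}=0}$ and $\partial_{\bar1}P|_{z_1=0}$. This bounds the first two quantities using only the terms of (8) where $T$ contains $1$ or $\bar1$, respectively. It remains to prove

$$\frac{Z_+Z_-}Z\,\Gamma^2\le2m\,\Sigma, \tag{9}$$

where $\Sigma$ is the part of the double sum in (8) in which $T$ misses pair $1$.

**The transport.** A *node* of level $k\in\{1,\dots,m\}$ is a set $\tau$ with one element from each of the pairs $2,\dots,k$. Let $H_\tau$ be the set of the other elements of the pairs $1,\dots,k$. For a subset $X$ of these $k$ pairs, let $[X]_k$ be the sum of $p(X\cup Y)$ over the transversals $Y$ of the pairs $k+1,\dots,m$. For $j>k$, define $[X]_k^j$ in the same way with pair $j$ omitted from $Y$.

We construct vectors $h_\tau\in\mathbb R^{H_\tau}$ such that

$$\sum_{v\in H_\tau}h_\tau(v)\,[\tau+v]_k=0. \tag{10}$$

At level $1$, put $h_\emptyset(1)=1/Z_+$ and $h_\emptyset(\bar1)=-1/Z_-$. Given $\tau$ of level $j-1$, put

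$$\zeta_\tau=[\tau+j+\bar j]_j,\qquad t_\tau=\zeta_\tau^{-1}\sum_{v\in H_\tau}h_\tau(v)\,[\tau+v+j]_j .$$

By (10), the last sum changes sign when $\tau+v+j$ is replaced by $\tau+v+\bar j$. The two children of $\tau$ inherit the entries of $h_\tau$ and receive the new entries

$$h_{\tau+j}(\bar j)=-t_\tau,\qquad h_{\tau+\bar j}(j)=t_\tau .$$

This preserves (10).

To bound $t_\tau$, let $M$ be the symmetric matrix on $H_\tau\cup\{j,\bar j\}$ with zero diagonal and entries $[\tau+v+v']_j$. It is the Hessian of a quadratic obtained from $P$ by nonnegative derivatives and by setting variables to zero. So it has at most one positive eigenvalue.

The form $M$ is positive on $e_j+e_{\bar j}$, and the vector $h_\tau+t_\tau(e_j-e_{\bar j})$ is $M$-orthogonal to $e_j+e_{\bar j}$. Hence $M$ is nonpositive on that vector, which reads

$$2t_\tau^2\zeta_\tau\le-M(h_\tau,h_\tau). \tag{11}$$

For $k<j$, put

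$$\Theta_k^j=\sum_{\tau\text{ of level }k}\ \sum_{v\ne v'\in H_\tau}h_\tau(v)h_\tau(v')\,[\tau+v+v']_k^j,$$

where the inner sum is over ordered pairs. This quantity does not depend on $k$. Indeed, on passing to the children of $\tau$, the terms with two inherited entries split between the two children. The terms with a new entry involve the same sets in both children, with opposite signs, and cancel. Summing (11) over the nodes of level $j-1$ gives

$$\sum_\tau2t_\tau^2\zeta_\tau\le-\Theta_{j-1}^j=-\Theta_1^j=\frac{2ZA_{1j}}{Z_+Z_-}\le\frac{2Z}{Z_+Z_-}. \tag{12}$$

The nodes of level $m$ are the sets $T\in\mathcal N$ that miss pair $1$. Summing over them, we have

$$\Gamma=\sum_T\sum_{v\notin T}h_T(v)\,p(T+v)\big(\varphi(T+v)-\psi(T)\big).$$

To see this, note that the terms in $\psi$ vanish by (10). A set $T+v$ containing a whole pair appears twice, with opposite coefficients. The terms with $v\in\{1,\bar1\}$ give $\Gamma$. Moreover, by (12),

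$$\sum_T\sum_{v\notin T}h_T(v)^2p(T+v)\le\frac1{Z_+}+\frac1{Z_-}+(m-1)\frac{2Z}{Z_+Z_-}\le\frac{2mZ}{Z_+Z_-}.$$

The Cauchy–Schwarz inequality now yields (9). ∎

The right side of (8) will involve tables that exceed a capacity, and the algorithm never visits those. We use the spare capacity to replace them by nearby allocation states. The tools are classical for matchings: short augmenting paths under expansion [10] and comparison along paths [9].

Given a nonnegative integer matrix $V$ on $\mathcal E$, write $y\to y'$ if some user $x$ has $V_{xy}>0$ and $y'\in N_x$. To *shift* along a simple path $y_0\to\dots\to y_t$ means to transfer one such atom along each arc, starting from the last arc.

**Lemma 7.** *If $V$ has row sums $\alpha_x$, then from every resource there is a path of length $O(\log n)$ to a resource that is not full.*

*Proof.* Let $Y_k$ be the set of resources reachable in at most $k$ steps, and let $D$ be the set of users with an atom in $Y_k$. Then $N(D)\subseteq Y_{k+1}$. If all resources of $Y_k$ are full, (1) gives

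$$\sum_{y\in Y_{k+1}}\beta_y\ge\sigma\sum_{x\in D}\alpha_x\ge\sigma\sum_{y\in Y_k}\beta_y .$$

The capacity of $Y_0$ is at least $1$, and the total capacity is at most $bn$. ∎

Call two matrices *$K$-close* if the edges on which they differ can be covered by $K$ walks in $\mathcal G$, ignoring directions, each of length at most $K\log n$. Degrees and entries are bounded. So, for fixed $K$, only $n^{O(1)}$ matrices with entries in $\{0,\dots,a\}$ are $K$-close to a given one. By (2), the probabilities of two $K$-close allocation states differ by a factor $n^{O(1)}$.

For $\Phi:\mathcal W\to\mathbb R$, put

$$\mathcal D(\Phi)=\sum_{(W,W')\text{ a move}}\mu_\gamma(W)\big(\Phi(W)-\Phi(W')\big)^2 .$$

**Lemma 8.** *Any two allocation states are joined by a sequence of moves. Moreover, for fixed $K$,*

$$\sum_{W,W'\in\mathcal W\ K\text{-close}}\mu_\gamma(W)\big(\Phi(W)-\Phi(W')\big)^2\le n^{O(1)}\,\mathcal D(\Phi).$$

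*Proof.* To turn $W$ into $W'$, mark $(W_{xy}-W'_{xy})^+$ atoms of $x$ in each resource $y$. Give each marked atom a target, so that $(W'_{xy'}-W_{xy'})^+$ atoms of $x$ have target $y'$. The arcs from positions to targets form a directed multigraph on the resources. It decomposes into simple cycles and simple paths, with exactly $(W'_y-W_y)^+$ paths ending at $y$. We process these one at a time.

When a path is processed, its last resource is not full, so we shift along it.

For a cycle, take a shortest path $y_0\to\dots\to y_t$ in the current state from the cycle to a resource that is not full; $t=0$ is allowed. Only $y_0$ lies on the cycle, and $t=O(\log n)$ by Lemma 7. Proceed in three steps.

1. Shift along this path, so that $y_0$ has a free place.
2. Send the marked atoms of the cycle to their targets in backward order. Begin with the atom whose target is $y_0$, and end with the atom that started in $y_0$.
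3. Undo the shift.

The last atom of step 2 may be the one that step 1 placed in $y_1$. In that case it goes directly from $y_1$ to its target, and its return is omitted from step 3. Every transfer goes to a resource with a free place, so it is a move.

If $W$ and $W'$ are $K$-close, this route has $O(\log^2n)$ moves. Each state on it differs from $W$ only on edges where $W$ and $W'$ differ, and on one further path of length $O(\log n)$. So it is $K'$-close to $W$ for a constant $K'$.

Consequently, a given move $(W_1,W_2)$ lies on the routes of $n^{O(1)}$ pairs $(W,W')$, each with $\mu_\gamma(W)\le n^{O(1)}\mu_\gamma(W_1)$. Apply the Cauchy–Schwarz inequality along each route and sum. ∎

**Proposition 9.** *For every $\Phi:\mathcal W\to\mathbb R$, we have $\operatorname{Var}_{\mu_\gamma}(\Phi)\le n^{O(1)}\mathcal D(\Phi)$.*

*Proof.* Polarize $\prod_xP_x(z)\prod_yQ_y(z')$, using $u_e$ copies $z_{e,i}$ of $z_e$ and $u_e$ copies $z'_{e,i}$ of $z'_e$. By Lemma 5, the result $P=\sum_Sp(S)z^S$ is Lorentzian. Pair $z_{e,i}$ with $z'_{e,i}$. There are $m=\sum_eu_e=O(n)$ pairs. The degree of $P$ is also $m$, since row sums and column sums have the same total.

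A set $S$ with $p(S)>0$ defines two tables $V$ and $V'$. Here $u_e-V_e$ is the number of copies of $z_e$ in $S$, and $V'_e$ is the number of copies of $z'_e$. The table $V$ has row sums $\alpha$, the table $V'$ has column sums $\beta$, and

$$p(S)=\omega(V)\prod_e\frac{V_e!\,(u_e-V'_e)!}{(u_e!)^2}. \tag{13}$$

If $S$ is a transversal, then $V=V'$ is an allocation state. Each allocation state $W$ arises from $\prod_e\binom{u_e}{W_e}$ transversals. Their total weight is $\kappa\,\omega(W)$, where $\kappa=\prod_e1/u_e!$. Thus the weighted transversals project to $\mu_\gamma$.

Call $S$ *relevant* if $p(S)>0$ and $S=T+v$ for some $T\in\mathcal N$. Then $V$ is obtained from $V'$ by raising one cell by one and lowering one cell by one, possibly the same cell.

Given $V$, a relevant set is determined by its unprimed elements and by the pairs, if any, that it contains entirely and misses entirely. So there are at most $m^2\prod_e\binom{u_e}{V_e}$ such sets. By (13), their total weight is $O(m^2)\,\kappa\,\omega(V)$.

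The user rows of such a table $V$ exceed the capacity of at most one resource, and by one atom only. If they do, shift along a shortest path from that resource to one that is not full, chosen by a fixed rule. In either case, recompute row $*$ and call the resulting allocation state $\widehat V$.

By Lemma 7, $V$ and $\widehat V$ differ only along a path of length $O(\log n)$ and in at most four cells of row $*$. Hence each $W\in\mathcal W$ equals $\widehat V$ for $n^{O(1)}$ tables $V$, each with $\omega(V)\le n^{O(1)}\omega(W)$. Therefore

$$\sum_{S\text{ relevant}:\ \widehat V(S)=W}p(S)\le n^{O(1)}\,\kappa\,\omega(W). \tag{14}$$

Apply Lemma 6 with $\varphi(S)=\Phi(\widehat V(S))$ on relevant sets. For $T\in\mathcal N$, put $\psi(T)=\varphi(T+v_T)$, where $v_T$ is any element with $p(T+v_T)>0$. Values not defined in this way have coefficient zero in (8).

The left side of (8) is $\kappa\sum_W\omega(W)$ times $\operatorname{Var}_{\mu_\gamma}(\Phi)$. On the right, the tables $V(T+v)$ and $V(T+v_T)$ differ in at most two cells. So the corresponding allocation states are $K$-close for a constant $K$. Each relevant set arises from at most $m$ sets $T$. By (14),

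$$\operatorname{Var}_{\mu_\gamma}(\Phi)\le n^{O(1)}\sum_{W,W'\ K\text{-close}}\mu_\gamma(W)\big(\Phi(W)-\Phi(W')\big)^2 .$$

Lemma 8 completes the proof. ∎

Only the on/off states remain to be taken into account.

**Theorem 10.** *Fix $a\ge2$, $b$, $\Delta$ and $\sigma>1$, together with the parameters and bounds of Section 2.2. If $\gamma k_a\le J^*(a)$, there is a constant $C$ such that $t_{\rm mix}\le n^C$ on every network in $\mathcal C(a,b,\Delta,\sigma)$.*

*Proof.* Let $\mathfrak E$ be the Dirichlet form of the process. Given a function $G(\xi,W)$, let $\Phi(W)$ be its average over $\xi\sim\pi$. The on/off process is a product of two-state chains whose spectral gaps are bounded below. Hence, under $\pi\otimes\mu_\gamma$,

$$\mathbb E(G-\Phi)^2=O(1)\,\mathfrak E(G). \tag{15}$$

Fix a move $(W,W')$. The event that the units involved in it are on has probability bounded below. On that event, the rate of the move is bounded below, because degrees and utilities are bounded. Average over this event the inequality

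$$\tfrac13\big(\Phi(W)-\Phi(W')\big)^2\le\big(\Phi(W)-G(\xi,W)\big)^2+\big(G(\xi,W)-G(\xi,W')\big)^2+\big(G(\xi,W')-\Phi(W')\big)^2 .$$

Multiply by $\mu_\gamma(W)$ and sum over the moves. Each state belongs to $O(n)$ moves, and $\mu_\gamma(W)=O(\mu_\gamma(W'))$. With (15), this gives $\mathcal D(\Phi)=O(n)\,\mathfrak E(G)$. By Proposition 9,

$$\operatorname{Var}(G)=\mathbb E(G-\Phi)^2+\operatorname{Var}_{\mu_\gamma}(\Phi)\le n^{O(1)}\,\mathfrak E(G).$$

So the relaxation time is $n^{O(1)}$. The mixing time of a reversible process is at most its relaxation time multiplied by $\log(4/p_{\min})$, where $p_{\min}$ is the least stationary probability [12]. Here $p_{\min}\ge e^{-O(n)}$, and the result follows. ∎

**Remark.** For two atoms per unit the threshold is $\gamma k_a=\log2$. For the values $a=27$ and $k_a=0.1$, which appear in the simulations of [4], it is $\gamma=5\log(15/13)\approx0.72$.

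## 4 Conclusions

On networks with bounded degrees and capacities and a fixed factor of spare capacity, the convergence result of [4] can be improved to polynomial mixing when $\gamma k_a\le J^*(a)$. For every larger value this improvement is false, and no other polynomial-time sampler exists unless NP = RP. In particular, as soon as $k_a>0$ and units may have two atoms, the limit $\gamma\to\infty$ that selects optimal allocations leaves the tractable range.

These are worst-case statements. The hard networks depend on the parameters and contain units with different demands and capacities, so they do not contradict the simulations of [4]. We do not know whether exponential slowdown occurs for identical units on undirected regular graphs. Nor have we optimized the exponent in Theorem 10, which depends on the degree bound and on the spare capacity.

## References

[1] P. Brändén and J. Huh, Lorentzian polynomials, *Ann. of Math.* 192 (2020), 821–891.

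[2] X. Chen and K. Liu, An FPRAS for counting common bases of two matroids, arXiv:2610.06724, 2026.

[3] S. R. Etesami, Distributed computation for the non-metric data placement problem using Glauber dynamics and auctions, arXiv:2210.07461, 2022.

[4] F. Fagnani and B. Franci, A game theoretic approach to a network cloud storage problem, arXiv:1701.05842, 2017.

[5] F. Fagnani and B. Franci, A game theoretic approach to a network allocation problem, arXiv:1809.07637, 2018.

[6] F. Fagnani, B. Franci and E. Grasso, A game theoretic approach to a peer-to-peer cloud storage model, arXiv:1607.02371, 2016.

[7] U. Feige, A threshold of ln n for approximating set cover, *J. ACM* 45 (1998), 634–652.

[8] S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.* 43 (2006), 439–561.

[9] M. Jerrum and A. Sinclair, Approximating the permanent, *SIAM J. Comput.* 18 (1989), 1149–1178.

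[10] M. Jerrum and U. Vazirani, A mildly exponential approximation algorithm for the permanent, *Algorithmica* 16 (1996), 392–401.

[11] P. Kleer, Sampling from the Gibbs distribution in congestion games, arXiv:2105.12982, 2021.

[12] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.

[13] OpenAI, Approximate counting of common bases of two matroids, preprint, github.com/openai/math, 2026.

[14] OpenAI, An FPRAS for cell-bounded contingency tables, preprint, github.com/openai/math, 2026.

[15] J. Ross, H. Süss and T. Wannerer, Dually Lorentzian polynomials, arXiv:2304.08399, 2023.

[16] T. J. Schaefer, The complexity of satisfiability problems, *Proc. STOC* 1978, 216–226.

[17] A. Sly, Computational transition at the uniqueness threshold, *Proc. FOCS* 2010, 287–296.

[18] D. Weitz, Counting independent sets up to the tree threshold, *Proc. STOC* 2006, 140–149.
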